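# Return of the Right Angle: Convergence of Class Rectification for Overlapping and Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned embedding is easier to read when every class has its own coordinate. Iterative Class Rectification (ICR) pursues this by repeating a continuous, norm-preserving deformation until the class means are orthogonal. Its convergence was known only for two classes that occupy disjoint cones and meet at an acute angle, and no rate was known. We prove convergence for overlapping classes under a soft margin condition, and bound the distortion of the limiting map. For two classes in cones, we find the exact threshold for guaranteed convergence and the optimal rate, at acute and obtuse angles. We then prove geometric convergence for any number $k$ of sufficiently compact classes with linearly independent means. Near an orthogonal configuration, class radii of order $1/\sqrt{k}$ suffice. This order is optimal: with a larger constant, the algorithm can cycle forever.

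## 1 Introduction

Many classifiers summarize a class by the mean of its embedded points and score a query by a dot product with that mean. When two means are correlated, a high score for one class inflates the score for the other. Orthogonal means remove this coupling, and a change of basis then turns each score into a coordinate.

There are several routes to such a representation. The OPL (Ranasinghe et al., 2021) and CIDER (Ming et al., 2023) losses spread the means apart during training, without making them exactly orthogonal. A linear map can orthogonalize independent directions in one step, as Ogasawara et al. (2026) do for steering vectors, but it changes the norms of the points. The *graded rotation* of Dev et al. (2021) keeps every norm. It is nonlinear, however, so the recomputed means are generally still not orthogonal. Aboagye et al. (2023) therefore iterated it on concept directions, and *One-Hot Encoding Strikes Back* [OHE] adapted the iteration to class means under the name ICR.

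The only convergence theorem for ICR that we know is Theorem 1 of [OHE]. It says that if two classes lie in disjoint cones and their means form an acute angle, then that angle tends to $\pi/2$. The multi-class theorem in that paper concerns a different, discontinuous method.

We strengthen this guarantee in three ways:

1. **Overlap.** We replace disjointness by a soft margin, so points may lie inside the other class. We also show that the maps themselves converge, with bounded distortion (Theorem 1).

2. **Exact threshold and rate.** For cones of radii $\phi_1,\phi_2$ around means at angle $\alpha\ne\pi/2$, we show that $\min(\alpha,\pi-\alpha)$ is the largest bound on $\phi_1+\phi_2$ that guarantees convergence. We also give the optimal rate (Theorem 2).

3. **Many classes.** We prove that multi-class ICR converges geometrically under a condition on average compactness (Theorem 3). Near orthogonality, this condition has the best possible dependence on $k$ (Theorem 4).

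Two ideas in our binary analysis come from [OHE], where they are used for disjoint cones: a step does not overshoot the right angle, and a gap between the classes keeps widening. Our main new tool is a nesting property of the means that needs no separation at all.

## 2 Algorithmic Framework

The input consists of finite multisets $X_1,\dots,X_k\subset\mathbb R^d$. We write $\mathbb E_j$ for the average over $X_j$, and set $m_j=\mathbb E_j x$ and $v_j=m_j/\|m_j\|$. The input means are assumed linearly independent.

**Graded rotation.** Let $u,v$ be unit vectors at angle $\alpha\in(0,\pi)$. Use polar coordinates $(r,\psi)$ in their span, with $u$ at angle $0$ and $v$ at angle $\alpha$. The map $G_{u,v}$ keeps the component orthogonal to this plane and sends $(r,\psi)$ to $(r,g(\psi))$, where $g(\psi+\pi)=g(\psi)+\pi$ and

$$
g(\psi)=\begin{cases}a\psi,&0\le\psi\le\alpha,\\ b\psi,&\alpha-\pi\le\psi\le0,\end{cases}
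\qquad a=\frac{\pi}{2\alpha},\quad b=\frac{\pi}{2(\pi-\alpha)}.
$$

Thus the four sectors cut out by $\pm u,\pm v$ become quadrants. We call $\theta=|\pi/2-\alpha|$ the *defect*.

**Algorithm 1** (one iteration of BinaryICR)

1. Compute the current $v_1,v_2$.
2. Apply $G_{v_1,v_2}$ to every point.

**Algorithm 2** (one iteration, or *sweep*, of MultiICR)

1. Pick a class, and let $S$ be the span of its mean.
2. Pick a class not yet picked. Let $v$ be its current normalized mean, and $\bar v$ the projection of $v$ onto $S$.
3. If $\bar v\ne0$, apply $G_{\bar v/\|\bar v\|,\,v}$ to every point.
4. Replace $S$ by $S+\mathbb Rv$, and return to line 2 if any class remains.

The *greedy order* of [OHE] starts with a pair minimizing $|\langle v_i,v_j\rangle|$. Each later class minimizes the sum of squared dot products between its normalized mean and those already picked. Our convergence results hold for every order.

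**Convergence.** Let $F_t$ be the composition of the first $t$ iterations. We say that a run *rectifies* the data if every step is defined, $F_t$ converges uniformly on bounded sets to a norm-preserving bi-Lipschitz bijection $F_\infty$, and the means of the sets $F_\infty(X_j)$ are nonzero and pairwise orthogonal. This implies convergence of the angles, and also provides a limiting map for test points.

### 2.1 Properties of BinaryICR

Complete proofs are in Appendices A and B. Let $P=\operatorname{span}(v_1,v_2)$. Let $\alpha_t$ be the angle between the means after $t$ iterations, with $\alpha=\alpha_0$ and $\theta_t=|\pi/2-\alpha_t|$. We first recall the hypothesis of [OHE], and then give the two that replace it.

**Assumption 1 (Disjoint cones)** *The classes are contained in circular cones, centered on their means, that share only the origin.*

**Assumption 2 (One-sided classes)** *For $i=1,2$ there is $\ell_i\in P$ with $\langle\ell_i,x\rangle\ge0$ for all $x\in X_i$ and $\langle\ell_i,m_i\rangle>0$.*

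This places no limit on overlap. Every embedding with nonnegative coordinates satisfies it, with $\ell_i=v_i$.

**Assumption 3 (Soft margin $\gamma$)** *There are directions $w_1,w_2$ at angle $\gamma>0$, with $v_1,w_1,w_2,v_2$ in this order on the short arc from $v_1$ to $v_2$, for which the following holds. Project the data onto $P$. Call a point of $X_i$ misplaced if it lies strictly on the same side of the line $\mathbb Rw_i$ as $w_{3-i}$. Let $H_i^-$ and $H_i^+$ be the total distances to this line of the misplaced points and the remaining points of $X_i$, respectively. Then*

$$
H_i^-\le\frac{\gamma^2}{\alpha(\pi-\alpha)}\,H_i^+\qquad(i=1,2).
$$

For acute $\alpha$, Assumption 1 implies both new assumptions: take $w_1,w_2$ along the facing edges of the cones, so that $H_i^-=0$. They also hold whenever a line through the origin of $P$ strictly separates the projected classes.

**Theorem 1 (Convergence of BinaryICR with overlap)** *Let $0<\alpha\le\pi/2$, and let Assumption 2 hold.*

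*(a) Under Assumption 3, BinaryICR rectifies the data. Moreover, for all $x,y\in\mathbb R^d$,*

$$
\sum_{t\ge1}\theta_t\le\frac\pi2\ln\frac\alpha\gamma,
\qquad
\frac{2\gamma}{\pi}\|x-y\|\le\|F_\infty(x)-F_\infty(y)\|\le\frac{\pi}{2\gamma}\|x-y\|.
$$

*(b) Without Assumption 3, the run either rectifies the data, or makes the means parallel after finitely many steps, or collapses $P$. Collapse means that there is a line $Z\subset P$ such that, for all $x,y\in P\setminus Z$, the angle between the lines $\mathbb RF_t(x)$ and $\mathbb RF_t(y)$ tends to zero.*

*Proof Sketch.* Pull the arc between the current means back to the input plane. These arcs are nested, and their lengths are $\alpha\prod_{j=1}^t(1-2\theta_j/\pi)$. So the defects are summable unless the arcs shrink to a point. The soft margin keeps the arc from $w_1$ to $w_2$ inside all of them. □

Negating $X_2$ does not change the maps $F_t$. For obtuse $\alpha$, Theorem 1 therefore applies to the pair $(X_1,-X_2)$.

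**Theorem 2 (Exact threshold and rate)** *Let $0<\alpha<\pi$ and $q>0$. Suppose $X_i$ lies in the cone of radius $\phi_i$ around $v_i$, where $\phi_1+\phi_2\le q\min(\alpha,\pi-\alpha)$.*

*(a) If $q\le1$, then for all $t\ge1$,*

$$
\theta_t\le\frac{q^t\,\theta_0}{1+\frac{2\theta_0}{\pi}(1+q+\dots+q^{t-1})}.\tag{1}
$$

*In particular $\alpha_t\to\pi/2$. If $q<1$, the run rectifies the data.*

*(b) For $q=1$ and every $\alpha$, there are data with equality in (1) for all $t$. For $q<1$ and fixed $t$, there are data attaining (1) up to a factor that tends to $1$ as $\theta_0\to0$.*

*(c) For every $q>1$ and $\alpha\ne\pi/2$, there are such data with $\theta_t\to\pi/2$. For obtuse $\alpha$, these data satisfy Assumption 1.*

*Proof Sketch.* In the acute case, mean $i$ drifts inward by at most $(a-b)\phi_i/2$. This exact bound shows that the cone condition persists with the same $q$, and it gives a solvable recurrence. Two-point classes supply the examples. □

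### 2.2 Properties of MultiICR

We measure the failure of orthogonality and the spread of the classes by

$$
\epsilon=\Big(\sum_{i<j}\langle v_i,v_j\rangle^2\Big)^{1/2},\qquad
\sigma_j=\frac{\mathbb E_j\big\|x-\|x\|v_j\big\|}{\mathbb E_j\|x\|},\qquad
\sigma=\Big(\sum_j\sigma_j^2\Big)^{1/2}.
$$

For unit vectors, $\sigma_j$ is the average distance to $v_j$. A class in a cone of radius $\phi$ has $\sigma_j\le\phi$, but a bound on $\sigma_j$ also allows outliers in every direction. Write $\epsilon_t$ for the value of $\epsilon$ after $t$ sweeps. Finally, for the input means set

$$
L=(\pi/2)^{k-1}\det\big(\langle v_i,v_j\rangle\big)^{-1/2}.
$$

**Theorem 3 (Convergence of MultiICR)** *Let $k\ge2$, and let the order in each sweep be arbitrary, possibly adaptive. MultiICR rectifies the data under either of the following conditions on the input.*

*(a) $\rho:=\sigma+6\epsilon_0\le1/20$. In this case $\epsilon_t\le(9\rho)^t\epsilon_0$.*

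*(b) $L\sigma\le1/400$. In this case $\epsilon_t\le(180L\sigma)^t$ for $t\ge1$.*

*Proof Sketch.* Work in the Gram–Schmidt basis of the means. Step $i$ moves a point by at most a constant times its defect times the point's $i$th coordinate, which no earlier step has changed. Cauchy–Schwarz then controls a whole sweep without a factor of $k$. Under (b), one sweep produces data satisfying (a). □

Part (b) covers every configuration of independent means once the classes are compact enough. Part (a) allows cones of radius $1/(40\sqrt k)$ when $\epsilon_0\le1/240$. Only the constant in that radius can be improved.

**Theorem 4 (Cycling of MultiICR)** *There is an absolute constant $C$ with the following property. For every $k\ge3$ and $\zeta>0$, there are $k$ classes with linearly independent unit means such that $\epsilon_0<\zeta$, every point is within $C/\sqrt k$ of its class mean, and under the greedy order $\epsilon_t$ alternates between two positive values.*

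*Proof Sketch.* We construct a planar two-cycle and share one of its classes among $k-1$ classes with orthonormal means. Each receives a copy scaled by $1/\sqrt{k-1}$. □

For large $k$ and small $\zeta$, these data satisfy Assumption 1. So disjoint cones do not guarantee convergence of MultiICR.

## 3 Worked Examples

**Noisy labels.** Let $X_1$ contain nine copies of $(1,0)$ and one of $(0,1)$, and let $X_2$ have the reverse proportions. The two classes have the same support, so no disjoint cones contain them. Put $w_1,w_2$ at $20^\circ$ and $70^\circ$. Then

$$
\frac{H_i^-}{H_i^+}=\frac{\cot20^\circ}{9}<0.306<\Big(\frac{50}{90}\Big)^2\le\frac{\gamma^2}{\alpha(\pi-\alpha)}.
$$

By Theorem 1, BinaryICR rectifies these data and changes no distance by more than a factor of $1.8$.

**Crossing the threshold.** Take $\alpha=60^\circ$, and let each class consist of two unit vectors at angles $\pm\phi$ from its mean. Table 1 evaluates the exact update rules in Appendix B.2. The last row improves for two iterations, although its means eventually become parallel in the limit.

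Table 1: The defect $\theta_t$ in degrees.

| $\phi$ | $q$ | $t=0$ | $t=1$ | $t=2$ | $t=3$ | $t=4$ | limit |
|---|---|---|---|---|---|---|---|
| $15^\circ$ | $1/2$ | 30 | 11.25 | 4.29 | 1.64 | 0.63 | 0 |
| $30^\circ$ | $1$ | 30 | 22.50 | 18.00 | 15.00 | 12.86 | 0 |
| $35^\circ$ | $7/6$ | 30 | 26.25 | 25.10 | 26.03 | 29.46 | 90 |

## 4 Conclusion & Discussion

Disjointness of the classes is not necessary for ICR to converge. For obtuse angles or many classes, it is not sufficient either. Our guarantees instead use a soft margin for two classes and average compactness for many.

The multi-class bounds are worst-case, and we have not optimized their constants. They do not explain the CIFAR-100 runs of [OHE], which start well outside the range of Theorem 3(a). We also leave open whether the exponential factor in $L$ is necessary, and whether Theorem 1(a) needs Assumption 2.

## References

[OHE] *One-Hot Encoding Strikes Back: Fully Orthogonal Coordinate-Aligned Class Representations.* Manuscript.

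P. O. Aboagye, Y. Zheng, J. Shunn, C.-C. M. Yeh, J. Wang, Z. Zhuang, H. Chen, L. Wang, W. Zhang, and J. M. Phillips. Interpretable debiasing of vectorized language representations with iterative orthogonalization. *ICLR*, 2023.

M. Becker and E. L. Stark. On a hierarchy of quolynomial inequalities for tan x. *Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz.*, 602–633:133–138, 1978.

S. Dev, T. Li, J. M. Phillips, and V. Srikumar. OSCaR: Orthogonal subspace correction and rectification of biases in word embeddings. *EMNLP*, 2021.

Y. Ming, Y. Sun, O. Dia, and Y. Li. How to exploit hyperspherical embeddings for out-of-distribution detection? *ICLR*, 2023.

R. Ogasawara, C. Anderson, N. Oozeer, F. Namjoo, A. Abdullah, J. K. R. Schou, and J. M. Phillips. Orthogonal and parametrized multi-attribute steering of LLMs. arXiv:2610.37517, 2026.

K. Ranasinghe, M. Naseer, M. Hayat, S. Khan, and F. S. Khan. Orthogonal projection loss. *ICCV*, 2021.

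## A Graded Rotation

Our $G_{u,v}$ is the map of Dev et al. (2021). Algorithm 5 of [OHE] prints it with different signs on the lower half-plane, but the proof of Lemma 4 there uses the original map, as we do. Likewise, line 12 of Algorithm 3 in [OHE] passes two vectors that are already orthogonal. Our Algorithm 2 follows the prose that accompanies it.

The map $G_{u,v}$ is unchanged if $u$ or $v$ is negated, so we may take $\alpha\le\pi/2$ throughout this appendix. Exchanging $u$ and $v$ composes the map with a rigid rotation of the plane. Let $e=G_{u,v}(v)$ and $s=2\theta/\pi$. Then

$$
a=\frac1{1-s},\qquad b=\frac1{1+s}\ge1-s,\qquad g(\alpha-\psi)=\frac\pi2-g(\psi).\tag{2}
$$

The last identity lets us exchange the roles of the two classes.

**Lemma 5** *The map $G=G_{u,v}$ preserves norms, fixes $e^\perp$ pointwise, and satisfies $G(\lambda x)=\lambda G(x)$ for all real $\lambda$. Also*

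$$
\|G(x)-x\|\le\theta\|x\|,\qquad b\|x-y\|\le\|G(x)-G(y)\|\le a\|x-y\|,
$$

*and $G-\mathrm{id}$ is $(\theta+\theta/\alpha)$-Lipschitz.*

*Proof.* The first sentence follows from the definition, and the displacement bound follows from $0\le g(\psi)-\psi\le\theta$.

Away from two hyperplanes, the derivative of $G$ is $RD$. Here $D$ scales the angular direction by $a$ or $b$ and fixes its orthogonal complement, and $R$ rotates the plane by at most $\theta$. The singular values of $RD$ lie in $[b,a]$. Since $1-b\le a-1=\theta/\alpha$, we also have $\|RD-I\|\le\theta+\theta/\alpha$. Integrating along generic segments, for $G$, $G^{-1}$ and $G-\mathrm{id}$, and then using continuity gives the Lipschitz bounds. □

**Lemma 6** *If a sequence of graded rotations has summable defects, then its compositions converge uniformly on bounded sets to a norm-preserving bijection. This bijection scales distances by factors between $\prod b_t>0$ and $\prod a_t<\infty$.*

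*Proof.* Successive compositions differ at $x$ by at most $\theta_t\|x\|$, so they converge. The products converge by (2), and the bounds of Lemma 5 pass to the limit. The preimages of a point $y$ under the compositions lie on a sphere, and any accumulation point of them is a preimage of $y$ under the limit. □

Call a planar class *one-sided* if it lies in a closed half-plane bounded by a line through the origin and has a point in the interior. This is Assumption 2, and it forces a nonzero mean. It is preserved by every homeomorphism of the plane that commutes with real scalars, since such a map takes these half-planes to half-planes.

**Lemma 7 (Nesting)** *Let $Y$ be a one-sided class in $\operatorname{span}(u,v)$ whose mean has direction $u$ or $v$. Then the mean of $G(Y)$ is a nonzero vector in the closed quadrant spanned by $u$ and $e$.*

*Proof.* By (2), we may assume the direction is $u$. Use Cartesian coordinates with $u=(1,0)$ and $e=(0,1)$, and put $\Gamma(z)=G(z,1)$.

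We claim that both coordinates of $\Gamma$ are nondecreasing. With $z=\cot\psi$ and $0<\psi<\pi$, we have $\Gamma=(\cos g,\sin g)/\sin\psi$. For $\psi\ne\alpha$, its derivative in $z$ is $(M,N)$, where

$$
M=g'\sin g\sin\psi+\cos g\cos\psi,\qquad N=\sin g\cos\psi-g'\cos g\sin\psi.
$$

On each linear piece of $g$,

$$
\frac{dM}{d\psi}=(g'^2-1)\cos g\sin\psi,\qquad \frac{dN}{d\psi}=(g'^2-1)\sin g\sin\psi.
$$

On $(0,\alpha)$, both terms of $M$ are nonnegative, and $N$ is nondecreasing from $N(0+)=0$. On $(\alpha,\pi)$ we have $g'=b\le1$ and $\cos g\le0$. There $M$ is nondecreasing from $b\sin\alpha>0$, and $N$ is nonincreasing to $N(\pi-)=0$. So $M,N\ge0$, which proves the claim.

By one-sidedness, there is $z_0$ with $x\ge z_0y$ for all $(x,y)\in Y$. Each such point satisfies

$$
G(x,y)\ge y\,\Gamma(z_0)\quad\text{in both coordinates.}
$$

Indeed, for $y\ne0$ we have $G(x,y)=y\,\Gamma(x/y)$, with $x/y\ge z_0$ when $y>0$ and $x/y\le z_0$ when $y<0$. For $y=0$ we have $G(x,0)=(x,0)$ and $x\ge0$.

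The average of $y$ is zero, so the new mean lies in the quadrant. It is nonzero because $G(Y)$ is one-sided. □

**Lemma 8 (Drift of a mean)** *Let $\alpha<\pi/2$. Suppose a planar class $Y$ has mean direction $u$ and angles in $[-\phi,\phi]$, where $\phi\le\alpha$. Then the mean of $G(Y)$ has angle $\delta\in[0,(a-b)\phi/2]$.*

*Proof.* Lemma 7 gives $0\le\delta\le\pi/2$. The case $\phi=0$ is immediate, so let $\phi>0$. Put

$$
\delta^*=\frac{(a-b)\phi}{2},\qquad c=\frac{a+b}2=\frac1{1-s^2}>1.
$$

Then $\delta^*<\pi/2$ and $c\alpha=\pi/2-\theta/(1+s)$.

On $(0,\alpha]$, the ratio $\sin(cx)/\sin x$ is nonincreasing and the ratio $\tan(cx)/\tan x$ is nondecreasing. This follows from their logarithmic derivatives, using $\tan(cx)\ge c\tan x$ and $\sin(2cx)\le c\sin 2x$. The inequality of Becker & Stark (1978) states that $\tan x\le x/(1-4x^2/\pi^2)$ for $0<x<\pi/2$. Hence, for $0<x\le\alpha$,

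$$
\frac{\tan(cx)}{\tan x}\le\frac{\tan(c\alpha)}{\tan\alpha}
=\frac{\tan\theta}{\tan(\theta/(1+s))}
\le\frac{\theta/(1-s^2)}{\theta/(1+s)}=a.\tag{3}
$$

The function $f=g-\delta^*$ is increasing and convex on $[-\phi,\phi]$, with $f(\pm\phi)=\pm c\phi$. Therefore $|f|<\pi/2$ and $f(\psi)\le c\psi$ there. We claim that

$$
\sin f(\psi)\le\frac{\sin(c\phi)}{\sin\phi}\,\sin\psi\qquad(|\psi|\le\phi).\tag{4}
$$

For $\psi\le0$, use $\sin f(\psi)\le-\sin(c|\psi|)$ and the monotonicity of the sine ratio. For $\psi>0$ with $f(\psi)\le0$, the claim is immediate. On the remaining interval, the logarithmic derivative of $\sin f(\psi)/\sin\psi$ is

$$
a\cot f(\psi)-\cot\psi\ge a\cot(c\psi)-\cot\psi\ge0
$$

by (3). So this ratio is largest at $\psi=\phi$, which proves (4).

Multiply (4) by the radius of each point and average. The right side becomes zero, so $\sin(\delta-\delta^*)\le0$. Hence $\delta\le\delta^*$. □

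## B Proofs of Convergence

### B.1 Convergence of BinaryICR with overlap

Every step moves points by vectors in $P$ that depend only on their projections onto $P$. The means therefore stay in $P$, as observed in [OHE], and we may follow the projected classes. Let $G_t$ be the map applied at time $t$, with parameters $a_t,b_t,s_t$, so that $F_{t+1}=G_t\circ F_t$.

*Proof of Theorem 1.* As long as the run is defined, the classes stay one-sided, and Lemma 7 gives $\alpha_t\le\pi/2$. The run can stop only if $\alpha_t=0$.

Let $K_t$ be the closed short arc between the mean directions at time $t$, and let $I_t=F_t^{-1}(K_t)$. Lemma 7 says that $K_{t+1}\subseteq G_t(K_t)$, so $I_{t+1}\subseteq I_t$. In particular, each step $j<t$ stretches the current image of $I_t$ by exactly $a_j$. Since $1/a_j=2\alpha_j/\pi=1-s_j$, the length of $I_t$ is

$$
|I_t|=\frac{\alpha_t}{a_0\cdots a_{t-1}}=\alpha\prod_{j=1}^t(1-s_j).\tag{5}
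$$

*Part (b).* Suppose the run never stops. If $\sum s_t<\infty$, Lemma 6 gives $F_\infty$. It commutes with scalars and preserves $P$, so the limiting classes are one-sided and have nonzero means. These means are orthogonal because $\theta_t\to0$.

If $\sum s_t=\infty$, then by (5) the arcs $I_t$ shrink to one direction. Let $Z$ be its line, and take $x,y\in P\setminus Z$. Negating $y$ if necessary, we may assume they lie on the same side of $Z$. The closed short arc between their directions then misses $\pm I_t$ for all large $t$. From that time on, step $t$ multiplies the length of its image by $b_t$. Since $\prod b_t=0$, this length tends to zero.

*Part (a).* Orient $P$ so that $v_1,w_1,w_2,v_2$ occur counterclockwise. We prove by induction that the first mean, $F_t(w_1)$, $F_t(w_2)$ and the second mean occur counterclockwise along $K_t$.

Suppose this holds at time $t$. Then $|I_t|\ge\gamma$, so $G_t$ is defined, and (5) gives

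$$
\prod_{j=1}^t(1-s_j)\ge\gamma/\alpha.\tag{6}
$$

The map $F=F_{t+1}$ scales distances by factors between $B=\prod_{j\le t}b_j$ and $A=\prod_{j\le t}a_j$. By (2) and (6),

$$
A\le a_0\frac\alpha\gamma=\frac{\pi}{2\gamma},\qquad
B\ge b_0\frac\gamma\alpha=\frac{\pi\gamma}{2\alpha(\pi-\alpha)},\qquad
\frac BA\ge\frac{\gamma^2}{\alpha(\pi-\alpha)}.\tag{7}
$$

Now $F$ preserves orientation and carries the line $\mathbb Rw_i$ onto $\mathbb RF(w_i)$. So it preserves the sides of this line and scales distances to it by factors in $[B,A]$. Count distance as negative on the misplaced side. By Assumption 3, the signed distances of the points of $F(X_i)$ sum to at least $BH_i^+-AH_i^-\ge0$. Thus neither new mean lies strictly on its misplaced side.

Both new mean directions, and both $F(w_i)$, lie in the quarter circle $G_t(K_t)$. They therefore have the required order, which completes the induction.

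Hence (6) holds for all $t$, and $\sum_{t\ge1}s_t\le\ln(\alpha/\gamma)$. The summable case of part (b) shows that the run rectifies the data. The distortion bounds follow from (7) and $\alpha(\pi-\alpha)\le\pi^2/4$. □

### B.2 Threshold and rate

*Proof of Theorem 2.* If $\alpha=\pi/2$, every step is the identity. Otherwise, negating $X_2$ if necessary, assume $\alpha<\pi/2$.

*Part (a).* Since $\phi_i\le\alpha<\pi/2$, projection onto $P$ preserves the cone condition. Apply Lemma 8 to both classes, using (2). The new means have angles $\delta_1$ and $\pi/2-\delta_2$, where $0\le\delta_i\le(a-b)\phi_i/2$. Therefore

$$
\theta_1=\delta_1+\delta_2\le\frac{s_0}{1-s_0^2}\,q\alpha=\frac{q\theta_0}{1+s_0}.
$$

The new class $i$ lies in a cone around its new mean of radius

$$
\max(a\phi_i-\delta_i,\ b\phi_i+\delta_i)=a\phi_i-\delta_i.
$$

These radii sum to at most $q\pi/2-\theta_1\le q\alpha_1$. So the hypothesis persists, and $s_{t+1}\le qs_t/(1+s_t)$ for all $t$.

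The map $s\mapsto qs/(1+s)$ is increasing, and its $t$th iterate is $q^ts/(1+s\sum_{j=0}^{t-1}q^j)$. This gives (1). For $q<1$ the defects are summable, so the run rectifies the data as in Appendix B.1.

*Part (b).* Let $X_i$ consist of two unit vectors at angles $\pm q\alpha/2$ from $v_i$. After each step, a class is again a pair of unit vectors symmetric about its mean, and equality holds in the upper bound of Lemma 8. If $q_t$ denotes the sum of the radii divided by $\alpha_t$, then

$$
s_{t+1}=\frac{q_ts_t}{1+s_t},\qquad q_{t+1}=\frac{q_t-s_{t+1}}{1-s_{t+1}}.
$$

For $q=1$, every $q_t$ equals $1$, so (1) is an equality. For $q<1$ and fixed $t$, we have $q_t\to q$ and $s_t/s_0\to q^t$ as $s_0\to0$.

*Part (c).* Measure angles from the bisector of the means. Take unit vectors at angles $\{-y,x\}$ for $X_1$ and $\{-x,y\}$ for $X_2$, where $0<x<y<\pi/2$. The means form the angle $y-x$, and the radii sum to $x+y$. Start with $y_0=\alpha+x_0$, where $x_0>0$ is so small that $y_0<\pi/2$ and $\alpha+2x_0\le q\alpha$.

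Up to a rigid rotation, step $t$ acts on $[-\pi/2,\pi/2]$ by the odd increasing bijection given by

$$
h_t(\psi)=\psi+\min\big((a_t-1)\psi,\ (1-b_t)(\pi/2-\psi)\big)\qquad(\psi\ge0).
$$

So the data keep their form, with $x_{t+1}=h_t(x_t)\ge x_t$ and $y_{t+1}=h_t(y_t)$. We have $\theta_t=\pi/2-y_t+x_t>x_t\ge x_0$, and $a_t-1\ge1-b_t\ge\theta_t/\pi$. Hence

$$
x_{t+1}-x_t\ge\frac{x_0}{\pi}\min(x_0,\ \pi/2-x_t).
$$

It follows that $x_t\to\pi/2$, and so $\theta_t\to\pi/2$.

Negating $X_2$ gives the obtuse example. Its cones are disjoint because $\alpha+2x_0<\pi-\alpha$. □

### B.3 Convergence of MultiICR

By homogeneity, we may rescale each class so that $\mathbb E_j\|x\|=1$. Every step preserves this normalization. For a unit vector $w$, put

$$
\Delta_j(w)=\mathbb E_j\big\|x-\|x\|w\big\|.
$$

Then $\Delta_j$ is $1$-Lipschitz, $\Delta_j(v_j)=\sigma_j$, and $\|m_j-w\|\le\Delta_j(w)$. Also $1-\sigma_j\le\|m_j\|\le1$. We use two elementary facts.

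**(F1)** If $w$ is a unit vector and $\|y-w\|\le\beta\le1/10$, then both $\angle(y,w)$ and $\big\|y/\|y\|-w\big\|$ are at most $\arcsin\beta\le1.01\beta$.

**(F2)** If the normalized means are within Frobenius distance $\beta\le1/100$ of an orthonormal $k$-tuple, then $\epsilon\le1.43\beta$. Indeed, their Gram matrix differs from $I$ by $\sqrt2\,\epsilon\le2\beta+\beta^2$ in Frobenius norm.

**Structure of a sweep.** Suppose the means are independent at the start of a sweep. Number the classes in the order in which they are picked. Let $e_1,\dots,e_k$ be the Gram–Schmidt basis of the starting vectors $v_1,\dots,v_k$. Put $S_j=\operatorname{span}(e_1,\dots,e_j)$ and $r_j=\langle v_j,e_j\rangle>0$. Let $\tilde m_j$ be the mean of class $j$ just before its own step. Primes denote values at the end of the sweep.

By induction, the steps before step $j$ move points only by vectors in $S_{j-1}$. So $\tilde m_j\in m_j+S_{j-1}$, and step $j$ is defined. It is a map $G_j$ that is either the identity or a graded rotation in a plane spanned by $e_j$ and a vector of $S_{j-1}$. It enlarges the algorithm's subspace to $S_j$, which continues the induction.

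In this subsection, $\theta_j=\angle(\tilde m_j,e_j)$ denotes the defect of step $j$, with $G_1=\mathrm{id}$ and $\theta_1=0$. We record three consequences:

- $G_j(\tilde m_j)=\|\tilde m_j\|e_j$.
- $G_j$ fixes $e_j^\perp$ pointwise.
- No step before step $j$ changes the coordinate $\langle x,e_j\rangle$.

**Lemma 9** *If $\rho=\sigma+6\epsilon\le1/20$, then a sweep gives $\epsilon'\le9\rho\epsilon$ and $\sigma'\le\sigma+3\epsilon$. Moreover, $\Theta:=(\sum_j\theta_j^2)^{1/2}\le1.17\epsilon$.*

*Proof.* Since $\epsilon\le1/120$, the Gram matrix has eigenvalues at least $1-\sqrt2\,\epsilon\ge0.988$. In particular, the means are independent. The projection of $v_j$ onto $S_{j-1}$ has length $p_j$, where

$$
p_j^2\le\sum_{i<j}\langle v_i,v_j\rangle^2/0.988.
$$

Put $\xi_j=\|v_j-e_j\|$ and $\eta_j=\Delta_j(e_j)\le\sigma_j+\xi_j$. Since $p_j\le\xi_j\le\arcsin p_j\le1.001p_j$,

$$
\|\xi\|_2\le1.01\epsilon,\qquad \|\eta\|_2\le\sigma+1.01\epsilon\le\rho.
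$$

*Size of each step.* For $x\in X_j$, let $\tilde x$ be its position just before step $j$. It has the same norm and the same $j$th coordinate as $x$. Therefore

$$
\mathbb E_j\big\|\tilde x-\|x\|e_j\big\|=\eta_j,\qquad \|\tilde m_j-e_j\|\le\eta_j\le0.05.\tag{8}
$$

By (F1), $\theta_j\le0.051$, so $\pi/2-\theta_j>3/2$. Lemma 5 now shows that $D_j=G_j-\mathrm{id}$ is $\frac53\theta_j$-Lipschitz.

*Steps of other classes.* Since $D_i$ vanishes on $e_i^\perp$, step $i$ moves a point that started at $x$ by at most $\frac53\theta_i|\langle x,e_i\rangle|$. By Cauchy–Schwarz, the average total displacement of class $j$ during the steps $i\ne j$ is at most

$$
\tfrac53\Theta\;\mathbb E_j\Big(\sum_{i\ne j}\langle x,e_i\rangle^2\Big)^{1/2}\le\tfrac53\Theta\eta_j.\tag{9}
$$

Thus the component of $\tilde m_j$ in $S_{j-1}$ has length at most $\xi_j+\frac53\Theta\eta_j$. Its $j$th coordinate is at least $0.95$, so

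$$
0.95\,\theta_j\le0.95\tan\theta_j\le\xi_j+\tfrac53\Theta\eta_j.
$$

Taking $\ell_2$ norms gives $0.95\,\Theta\le1.01\epsilon+\Theta/12$. Hence $\Theta\le1.17\epsilon$.

*The class's own step.* By homogeneity and $\mathbb E_j\|x\|=1$,

$$
\mathbb E_jG_j(\tilde x)-G_j(\tilde m_j)
=\mathbb E_j\big[D_j(\tilde x)-D_j(\|x\|e_j)\big]+D_j(e_j)-D_j(\tilde m_j).
$$

By (8), this has norm at most $\frac{10}3\theta_j\eta_j$. Adding (9) for the later steps gives

$$
\big\|m_j'-\|\tilde m_j\|e_j\big\|\le5\Theta\eta_j.
$$

The same bound holds at every time after step $j$, so no mean vanishes during the sweep. Divide by $\|\tilde m_j\|\ge0.95$ and apply (F1) to obtain

$$
\|v_j'-e_j\|\le6.25\,\epsilon\eta_j.
$$

Then (F2) gives $\epsilon'\le1.43\cdot6.25\,\epsilon\rho\le9\rho\epsilon$.

*The new spread.* Step $j$ moves class $j$ by at most $\theta_j$ on average. Together with (9), this yields

$$
\sigma_j'\le\Delta_j'(e_j)+\|v_j'-e_j\|\le\eta_j+\theta_j+\tfrac53\Theta\eta_j+6.25\,\epsilon\eta_j.
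$$

Taking $\ell_2$ norms gives $\sigma'\le\sigma+(1.01+1.17+8.2/20)\epsilon\le\sigma+3\epsilon$. □

**Lemma 10** *If $L\sigma\le1/400$, then a sweep gives $\sigma'\le2.02L\sigma$ and $\epsilon'\le2.9L\sigma$.*

*Proof.* Since $\|\tilde m_j\|\le1$,

$$
\pi/2-\theta_j\ge\cos\theta_j=\frac{\langle m_j,e_j\rangle}{\|\tilde m_j\|}\ge(1-\sigma_j)r_j.
$$

The product $\prod r_j$ is the square root of the Gram determinant, and $r_1=1$. Also $L\ge(\pi/2)^{k-1}\ge\sqrt k$, so $\sum\sigma_j\le\sqrt k\,\sigma\le1/400$. The product $\Lambda$ of the Lipschitz bounds $a$ of the steps therefore satisfies

$$
\Lambda\le\frac{L}{\prod_j(1-\sigma_j)}\le1.003L.
$$

Write the sweep as $T=T_{\ge j}\circ T_{<j}$, splitting just before step $j$. Let $\Lambda_{<j}$ be the part of $\Lambda$ contributed by $T_{<j}$, and let $w_j=T(v_j)$, a unit vector. Homogeneity gives

$$
\Delta_j'(w_j)\le\Lambda\sigma_j,\qquad \|\tilde m_j-T_{<j}(v_j)\|\le\Lambda_{<j}\sigma_j.
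$$

In the same way, the mean of class $j$ stays within $\Lambda\sigma_j$ of a unit vector throughout the sweep, so it never vanishes.

Apply $T_{\ge j}$ to the two points in the second inequality. Since $T_{\ge j}(\tilde m_j)=\|\tilde m_j\|e_j$, both $m_j'$ and $\|\tilde m_j\|e_j$ lie within $\Lambda\sigma_j$ of $w_j$. By (F1), both $v_j'$ and $e_j$ lie within $1.01\Lambda\sigma_j$ of $w_j$. Thus $\sigma'\le2.01\Lambda\sigma\le2.02L\sigma$, and (F2) gives $\epsilon'\le1.43\cdot2.02\,\Lambda\sigma\le2.9L\sigma$. □

*Proof of Theorem 3.* Under (a), Lemma 9 gives

$$
\sigma'+6\epsilon'\le\sigma+3\epsilon+2.7\epsilon\le\rho.
$$

So the lemma applies to every sweep, and $\epsilon_t\le(9\rho)^t\epsilon_0$. The defects in the sweep starting at time $t$ sum to at most $1.17\sqrt k\,\epsilon_t$. They are therefore summable over the whole run, and Lemma 6 gives $F_\infty$. The limiting means have norm at least $0.95$, and they are orthogonal because $\epsilon_t\to0$.

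Under (b), Lemma 10 gives $\sigma'+6\epsilon'\le20L\sigma\le1/20$. Part (a) applies from then on, and

$$
\epsilon_t\le2.9L\sigma\,(180L\sigma)^{t-1}\le(180L\sigma)^t.\qquad\square
$$

### B.4 Cycling of MultiICR

*Proof of Theorem 4.* We first build a cycle in a plane $P$, identified with $\mathbb C$. The functions $\cos\psi$, $\sin\psi$, $\psi\cos\psi$ and $\psi\sin\psi$ are linearly independent on $(0,\pi/4)$. So we can fix $\psi_1,\dots,\psi_4$ in that interval such that the vectors $(e^{i\psi_l},\,i\psi_le^{i\psi_l})$ form a real basis of $\mathbb C^2$.

For $1<a<3/2$, put $\beta=\pi/(2a)$ and $\beta'=a\pi/2$. Consider the following four real equations in real unknowns $c_l$:

$$
\sum_l c_le^{i\psi_l}=e^{i\beta},\qquad
\sum_l c_l\frac{e^{ia\psi_l}-e^{i\psi_l}}{a-1}=\frac{e^{i\beta'}-e^{i\beta}}{a-1}.
$$

As $a\to1$, the coefficient matrix tends to an invertible matrix, and the right side tends to $(i,-\pi)$. Hence, for all $a$ close enough to $1$, there is a solution with $|c_l|\le C_0$, where $C_0$ is an absolute constant.

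The classes

$$
Y=\{4c_le^{i\psi_l}\}_{l=1}^4,\qquad Y'=\{4c_le^{ia\psi_l}\}_{l=1}^4
$$

have means $e^{i\beta}$ and $e^{i\beta'}$. Let $z=1\in\mathbb C$. The map $G_{z,e^{i\beta}}$ multiplies angles in $[0,\beta]$ by $a$, and $G_{z,e^{i\beta'}}$ divides angles in $[0,\beta']$ by $a$. Both fix $z$ and commute with real scalars. So the first sends $Y$ to $Y'$, and the second sends $Y'$ back to $Y$.

Now let $n=k-1$, and write $\mathbb R^k=Q\oplus P$ as an orthogonal sum. Choose regular simplex vertices $h_1,\dots,h_n\in Q$ with $\|h_j\|^2=1-1/n$ and $\langle h_j,h_{j'}\rangle=-1/n$ for $j\ne j'$. They sum to zero. Define

$$
X_j=\{h_j+y/\sqrt n: y\in Y\}\quad(j\le n),\qquad X_k=\{z\}.
$$

With $\bar y=e^{i\beta}$, the means $m_j=h_j+\bar y/\sqrt n$ for $j\le n$ are orthonormal. They span $Q\oplus\mathbb R\bar y$, which does not contain $z$. Each has dot product $\cos\beta/\sqrt n\ne0$ with $z$. Thus $\epsilon_0=\cos\beta$, which is less than $\zeta$ when $a$ is close to $1$. Every point is within $(4C_0+1)/\sqrt n\le C/\sqrt k$ of its mean, where $C=\sqrt2(4C_0+1)$.

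The greedy order picks the first $n$ classes before class $k$, and their steps are identities. The projection of $z$ onto their span is

$$
\sum_{j\le n}\frac{\cos\beta}{\sqrt n}\,m_j=(\cos\beta)\,\bar y.
$$

So the last step is $G_{\bar y,z}$, which equals $G_{z,\bar y}$ followed by a rigid rotation of $P$. Up to that rotation, the sweep replaces $Y$ by $Y'$ in the construction.

The same argument, with $\beta'$ in place of $\beta$, shows that the next sweep restores $Y$. Therefore $\epsilon_t$ alternates between $\cos\beta>0$ and $|\cos\beta'|>0$. □
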